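# On the Running Time of Pareto Optimization for Minimum Cost Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization handles a constraint by making its violation a second objective. For minimum cost coverage with $n$ elements and maximum weight $w_{\max}$, Qian, Yu and Zhou proved that the method finds an $H_Q$-approximate solution in expected time $O(Nn(\log n+\log w_{\max}+N))$. Here $Q$ is the coverage requirement after the submodular function is scaled to integer values, and $N\le Q$ counts the function values below the requirement. We prove that the last $N$ can be replaced by $\min\{N,\log Q\}$, with the same algorithm and the same ratio. When $w_{\max}$ and $Q$ are polynomial in $n$, the bound becomes $O(Nn\log n)$, which we show to be tight for $N\ge n^{\Omega(1)}$. The same time suffices for a $(1+\epsilon)$-approximation on matroids for fixed $\epsilon$, and for the ratio $\ln Q-\ln\ln Q+2$ on coverage instances with large $Q$. In contrast, exact optimization of a matroid of rank $r$ can take $\Omega(r^2n)$ time when $n\ge r^5$ and the method starts from the empty set.

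## 1 Introduction

A constrained problem can be attacked by minimizing its objective and its constraint violation at the same time, while keeping the best trade-offs seen so far. This approach is called *Pareto optimization*. Its standard implementation is the evolutionary algorithm known as GSEMO, which was analyzed on minimum spanning trees by Neumann and Wegener [2006] and on set cover by Friedrich *et al.* [2010]. Qian *et al.* [2015] extended these analyses to minimum matroid optimization and to minimum cost coverage with an arbitrary monotone submodular function. In the notation of the abstract, their bound for reaching the ratio $H_Q=\sum_{j\le Q}1/j$ is
$$O(Nn(\log n+\log w_{\max}+N)).\tag{1}$$

The term $N^2n$ comes from imitating the greedy algorithm: each of up to $N$ steps waits for one particular mutation of one particular solution. To our knowledge, the published bounds for this algorithm on general weighted covering problems all contain such a term. Zhang *et al.* [2022] treat a wider class of covering problems and obtain $O(Q^2n)$ time in the integer case, starting from the empty set. The framework of Yu *et al.* [2012] has the same quadratic dependence. Crawford [2019] avoids the dependence on $N$, but uses a different algorithm and satisfies the constraint only approximately. For submodular *maximization*, faster guarantees have been obtained by accepting a small loss in the ratio [Crawford, 2021] or by changing parent selection [Neumann and Witt, 2023].

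This paper removes the quadratic term for the original algorithm. Let $\Lambda=\min\{n,\log n+\log w_{\max}\}$. Our main results are:

- On minimum cost coverage, the expected time to find an $H_Q$-approximate solution is $O(Nn(\Lambda+\min\{N,\log Q\}))$ (Theorem 1). This is never worse than Eq. (1). For polynomial $w_{\max}$ and $Q$ and for $N\ge n^{\Omega(1)}$, it is better by a factor of $\Theta(N/\log n)$ and is tight (Theorem 2).
- On a matroid of rank $r$, a $(1+\epsilon)$-approximate solution is found in expected time $O(rn(\Lambda+\min\{r,\epsilon^{-1}\log r\}))$ (Theorem 3). For $n\ge r^5$, an optimal solution can require $\Omega(r^2n)$ time from the empty set, even with polynomial weights (Theorem 4).
- For large $Q$, the time bound of Theorem 1 already suffices for the ratio $\ln Q-\ln\ln Q+2$, which is below the worst-case ratio of the weighted greedy algorithm (Theorem 5).

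Section 2 fixes the notation. Sections 3 and 4 treat coverage and matroids, Section 5 makes the comparison with the greedy algorithm, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Minimum Cost Coverage

Let $U=\{1,\dots,n\}$ with $n\ge2$. We identify $x\in\{0,1\}^n$ with a subset of $U$ and write $x+i$ for $x\cup\{i\}$.

**Definition 1 (Minimum Cost Coverage).** *Given a non-negative monotone submodular function $f$ on the subsets of $U$, a value $q\le f(U)$, and positive integer weights $w_i$, minimize $w(x)=\sum_{i\in x}w_i$ subject to $f(x)\ge q$.*

As in [Qian *et al.*, 2015], we assume that some $c>0$ makes $cq$ and all values of $cf$ integers, and we take the least such $c$. Put
$$Q=cq,\qquad u(x)=c\max\{0,q-f(x)\}\in\{0,\dots,Q\}.$$
Let $N$ be the number of distinct positive values of $u$, that is, of distinct values of $f$ in $[0,q)$. We assume that $\emptyset$ is infeasible, so $1\le N\le Q$.

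For the upper bounds, we number the elements so that $\{1,\dots,m\}$ is an optimal solution and $w_1\ge\dots\ge w_m$. Its weight is $OPT$. Let $\Delta_i(x)=u(x)-u(x+i)$, which is a non-negative integer. Since $\min\{f,q\}$ is monotone and submodular, every $x$ satisfies
$$\sum\nolimits_{i=1}^m\Delta_i(x)\ge u(x).\tag{2}$$

### 2.2 The Pareto Optimization Method

A solution $x$ *weakly dominates* $y$ if $w(x)\le w(y)$ and $u(x)\le u(y)$. It *dominates* $y$ if, in addition, one of the inequalities is strict. The factor $c$ does not affect these relations, so the following is Algorithm 2 of [Qian *et al.*, 2015].

**Algorithm 1 (The Pareto Optimization Method).**

1. Let $P$ consist of one uniformly random solution.
2. Repeat:
   - Choose $x\in P$ uniformly, and create $y$ by flipping each bit of $x$ independently with probability $1/n$.
   - If no member of $P$ dominates $y$, delete the members that $y$ weakly dominates and insert $y$.

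We use two properties throughout.

**(P1)** $P$ has at most one member for each value of $u$. Hence an iteration selects a given member and flips exactly one given bit with probability at least $1/(en|P|)\ge p$, where $p=1/(en(N+1))$.

**(P2)** Once a solution has been generated, $P$ always contains a solution that weakly dominates it.

### 2.3 Running Time Analysis

Running time is the number of iterations, each of which evaluates one solution. A solution is *$\alpha$-approximate* if it is feasible and has weight at most $\alpha\cdot OPT$. Our upper bounds use the following tool.

**Lemma 1 (Multiplicative Drift)** [Doerr *et al.*, 2012]. *Let $X_t$ take values in a finite subset of $\{0\}\cup[1,\infty)$, and let $\delta>0$. Suppose that, given the history up to time $t$, the expectation of $X_t-X_{t+1}$ is at least $\delta X_t$. Then the expected time to reach $0$ is at most $(1+\ln X_0)/\delta$.*

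## 3 On Minimum Cost Coverage

**Theorem 1.** *For minimum cost coverage, the Pareto optimization method finds an $H_Q$-approximate solution in expected time*
$$O\big(Nn(\Lambda+\min\{N,\log Q\})\big),\qquad \Lambda=\min\{n,\log n+\log w_{\max}\}.$$

For weighted set cover with $n$ sets and $Q$ ground elements, this replaces the term $Q^2n$ in the bound of Friedrich *et al.* [2010] by $Qn\log Q$.

We keep the usual division into a phase that finds $\emptyset$ and a phase that builds a cover. The gain is in the second phase. We fix a budget, set aside the cost still needed to finish a partial solution, and consider *the remaining slack per unit of constraint violation*. The elements of an optimal solution jointly increase this quantity by a constant factor in expected time $O(Nn)$.

Drawing on all elements of an optimal solution is also the idea behind stochastic greedy [Mirzasoleiman *et al.*, 2015] and the analysis of Crawford [2021]. Here the slack lets cheap steps pay for expensive ones, so that the ratio does not suffer.

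We begin with the first phase. The logarithmic part of Lemma 2 and the drift estimate in its proof are due to Qian *et al.* [2015]. The part with $n$ is a small addition, in the spirit of the weight-independent bounds of Reichel and Skutella [2009].

**Lemma 2.** *The expected time until $\emptyset\in P$ is $O(Nn\Lambda)$.*

*Proof.* Let $Y$ be the least weight in $P$, attained by $x$. It never increases. Deleting $i\in x$ lowers it by $w_i$, so by (P1) its expected decrease is at least $pY$. For $b>0$, apply Lemma 1 to the variable that equals $2Y/b$ while $Y\in(b/2,b]$ and equals $0$ afterwards. This shows that $Y$ spends at most $2/p$ expected iterations in $(b/2,b]$.

The positive weights of solutions are covered by at most $1+\log_2(nw_{\max})$ such intervals. They are also covered by $n$ such intervals. To see this, let $S_i$ be the sum of the $i$ smallest weights, and suppose that $S_{i-1}<w(y)\le S_i$. Then $y$ contains an element outside the $i-1$ lightest ones, so $w(y)\ge S_i-S_{i-1}$. Adding the two lower bounds gives $w(y)\in(S_i/2,S_i]$. □

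The next definition describes the cost to set aside for lowering the violation to $z$.

**Definition 2 (Reserve).** *Let $0\le z<b$ be integers and $0<\eta\le1$. A non-decreasing function $V\ge w_1$ on the integers in $(z,b]$ is an $\eta$-reserve if the following holds. Let $x$ be any solution with $u=u(x)\in(z,b]$ such that $\Delta_i=\Delta_i(x)$ satisfies $u-\Delta_i>z$ for all $i\le m$. Put*
$$g_i=V(u)-V(u-\Delta_i)-w_i.$$
*Then there are $\mu_1,\dots,\mu_m\in[0,1]$ with*
$$\sum\nolimits_i\mu_i\Delta_i\ge\eta u\qquad\text{and}\qquad\sum\nolimits_i\mu_ig_i\ge0.\tag{3}$$

**Lemma 3.** *Let $V$ be an $\eta$-reserve on $(z,b]$, and suppose that some $y\in P$ has $u(y)\le b$ and $w(y)\le A$. Let $s>0$ and $B=A+V(b)+s$. The expected time until some $x\in P$ has $u(x)\le z$ and $w(x)\le B$ is at most*
$$\frac1p\min\Big\{N,\ \frac2\eta\Big(1+\ln\frac{bB}{s}\Big)\Big\}.$$

*Proof.* Call $x$ a *target* if $u(x)\le z$ and $w(x)\le B$. We may assume that $P$ contains no target yet. For $u(x)\in(z,b]$, define
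$$\theta(x)=\frac{B-w(x)-V(u(x))}{u(x)}.$$
We have $\theta(x)\le B$ and $\theta(y)\ge s/b$.

Suppose that $\theta(x)\ge0$ and that $x'$ weakly dominates $x$. Then either $x'$ is a target or $\theta(x')\ge\theta(x)$, because $V$ is non-decreasing. By (P2), the largest value $\theta_t$ of $\theta$ on $P$ therefore never decreases before a target is found. Let $X_t=B/\theta_t\in[1,bB/s]$ until then, and let $X_t=0$ afterwards. The sequence $X_t$ is non-increasing.

Let $x\in P$ attain $\theta=\theta_t$, and use the notation of Definition 2.

*Case 1: $u-\Delta_i\le z$ for some $i\le m$.* Then $w(x+i)\le B-V(u)+w_1\le B$, so $x+i$ is a target. The expected decrease of $X_t$ is at least $pX_t$.

*Case 2: there is no such $i$.* Put $a_i=(g_i+\theta\Delta_i)/(\theta u)$ and $I=\{i\le m: a_i>0\}$. An element $i\in x$ has $\Delta_i=0$ and $g_i<0$, so $I$ is disjoint from $x$. For $i\in I$,
$$\theta(x+i)=\frac{\theta u+g_i}{u-\Delta_i}=\theta+\frac{g_i+\theta\Delta_i}{u-\Delta_i}\ge(1+a_i)\theta.$$
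By Eq. (3),
$$a:=\sum_{i\in I}a_i\ge\sum_{i=1}^m\mu_ia_i\ge\eta.$$
The one-bit mutations from $x$ to the solutions $x+i$ are disjoint events. By (P1) and (P2), the expected decrease of $X_t$ is thus at least
$$pX_t\sum_{i\in I}\frac{a_i}{1+a_i}\ge pX_t\frac{a}{1+a}\ge\frac{p\eta}{2}X_t.$$
Lemma 1 now gives the second term of the minimum.

For the first term, follow instead the member $x$ with the least $u(x)$ among those with $\theta(x)\ge0$. This value of $u$ never increases before a target is found. In Case 1, a single flip yields a target. In Case 2, Eq. (3) provides an $i$ with $g_i\ge0$. Then $\Delta_i>0$ and $\theta(x+i)\ge0$. So each iteration finds a target or lowers the tracked value with probability at least $p$, and $N$ such events suffice. □

**Proof of Theorem 1.** By Lemma 2, we may start with $\emptyset\in P$, and $\emptyset$ is never removed. If $Q=1$, Eq. (2) shows that some $\{i\}$ with $i\le m$ is feasible, hence optimal. It is generated in expected time at most $1/p$.

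Let $Q\ge2$, and define $V(u)=\sum_{j=1}^uv(j)$ by
$$v(1)=w_1,\qquad v(2)=\max\{OPT-w_1,\ OPT/3\},\qquad v(j)=OPT/j\quad(j\ge3).$$
We check that $V$ is a $\frac12$-reserve on $(0,Q]$. Let $x$ satisfy $u-\Delta_i\ge1$ for all $i\le m$. By Eq. (2), this forces $u\ge2$.

- If $u=2$, every $\Delta_i$ is at most $1$. By Eq. (2), some $i$ with $2\le i\le m$ has $\Delta_i=1$. Then $g_i=v(2)-w_i\ge0$. Take $\mu_i=1$ and all other multipliers $0$.
- If $u\ge3$, then $v(j)\ge OPT/u$ for $2\le j\le u$. Hence $\sum_ig_i\ge(OPT/u)\sum_i\Delta_i-OPT\ge0$. Take all multipliers equal to $1$.

Since $v(1)+v(2)\le\frac43OPT$, we have $V(Q)\le(H_Q-\frac16)OPT$. Apply Lemma 3 with $y=\emptyset$, $A=0$ and $s=OPT/6$. Then $B\le H_Q\cdot OPT$ and $bB/s\le6QH_Q$. The second phase therefore takes expected time $O(Nn\min\{N,\log Q\})$. □

For polynomial $w_{\max}$ and $Q$, Theorem 1 gives $O(Nn\log n)$. We now show that this cannot be improved.

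**Theorem 2.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $n$ and all $M\in[n^\epsilon,n^{1/\epsilon}]$, there is a minimum cost coverage instance with $N,Q\in\Theta(M)$ and $w_{\max}\in O(nM)$ on which the Pareto optimization method needs expected time $\Omega(Nn\log n)$ to find any feasible solution.*

The idea is that the population becomes large well before the last required elements are collected. This mechanism also underlies the known $\Omega(n^2\log n)$ bound for the OneMinMax benchmark [Bossek and Sudholt, 2024; Doerr *et al.*, 2025]. Our instance makes $N$ adjustable.

*Proof.* Choose a multiple $h\le n/2$ of $8$ and an integer $k\ge0$ with $h\in\Theta(\min\{M,n\})$ and $h2^k\in\Theta(M)$. Then $h\in\Omega(n^\epsilon)$ and $k\in O(\log n)$. There are $h$ *main* elements of weight $n2^k$, and one *auxiliary* element of weight $n2^j$ for each $0\le j<k$. All other elements have weight $1$.

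Let $D(x)$ be the number of main elements missing from $x$. Let $R(x)$ be the sum of $2^j$ over its missing auxiliary elements. Define
$$\varphi(x)=2^kD(x)+\max\{0,\ R(x)+2^k(D(x)-h/4)\},$$
and put $q=\varphi(\emptyset)$ and $f=q-\varphi$. The second summand is a convex non-decreasing function of a linear function with non-positive coefficients. Thus $f$ is monotone and submodular. A solution is feasible exactly when $D(x)=0$.

Call the level sets of $\varphi$ *cells*. There is one cell for each $D<h/4$, and one for each pair $(D,R)$ with $D\ge h/4$. Hence $N,Q\in\Theta(M)$. If $\varphi(x)<\varphi(y)$, then $2^kD(x)+R(x)<2^kD(y)+R(y)$, and so $w(x)>w(y)$. Solutions in different cells are therefore incomparable, and a cell stays occupied once it has been reached.

Let the algorithm run forever, and introduce a clock on which an iteration lasts $1/(n|P|)$. Call a cell *central* if $h/4\le D\le3h/4$. There are $\Theta(N)$ central cells. The initial solution lies in one with probability $1-o(1)$, and we condition on this event.

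*The central cells fill quickly.* Fix a central cell $(D^*,R^*)$. Give each central cell $(D,R)$ the distance $4|D-D^*|/h+H_j$, where $j$ is the number of binary digits in which $R$ and $R^*$ differ and $H_0=0$. Consider an occupied central cell of least distance, and suppose that this distance is positive. If $D\ne D^*$, at least $h/4$ single flips each lower it by $4/h$. Otherwise, $j$ single flips each lower it by $1/j$.

By (P1), the least distance falls in expectation by at least $1/e$ times the duration of the iteration. So $(D^*,R^*)$ is reached in expected clock time at most $e(2+H_k)\in O(\log\log n)$. Let $\tau=\gamma\ln h$, for a constant $\gamma>0$ chosen below. By Markov's inequality, the expected fraction of central cells that are empty at clock time $\tau$ is $o(1)$. Hence at least half are occupied by then, with probability $1-o(1)$.

*Feasibility comes late.* Let $Z=\min\{h/8,\min_{x\in P}D(x)\}$. It starts at $h/8$ and never increases. Suppose that $Z\ge1$. For each $i\ge0$ with $Z+i<h/4$, at most one member has $D=Z+i$. For $1\le j\le Z$, mutating this member yields $D=Z-j$ with probability at most
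$$\binom{Z+i}{i+j}n^{-(i+j)}\le\frac{(i+1)Z}{n\,(i+j)!}.$$
Moreover, $H_Z-H_{Z-j}\le j^2/Z$, because $1/(Z-l)\le(l+1)/Z$ for $0\le l<Z$. A parent with $D\ge h/4$ needs more than $h/8$ flips to lower $Z$, which has probability at most $1/(h/8)!$. For large $n$, the expected decrease of $H_Z$ is thus at most
$$\frac1{n|P|}\sum_{i\ge0,\,j\ge1}\frac{(i+1)j^2}{(i+j)!}+\frac{H_h}{(h/8)!}\le\frac C{n|P|},$$
where $C$ is an absolute constant.

Over the iterations that start before clock time $2\tau$, the expected total decrease is at most $C(2\tau+1)$. Feasibility requires a decrease of $H_{h/8}\ge\ln(h/8)$. Take $\gamma=1/(8C)$. By Markov's inequality, these iterations find a feasible solution with probability at most $1/3$ for large $n$.

So with probability at least $1/2$, none of these iterations finds a feasible solution, and $|P|\in\Omega(N)$ from clock time $\tau$ on. In that event, $\Omega(Nn\tau)=\Omega(Nn\log n)$ iterations start between clock times $\tau$ and $2\tau$. □

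## 4 On Minimum Matroid Optimization

Minimum matroid optimization is the case in which $f$ is the rank function of a matroid and $q=r$ is its rank. Here $N=Q=r$. Qian *et al.* [2015] proved that an optimal solution is found in expected time $O(rn(\log n+\log w_{\max}+r))$. We show that the term $r^2n$ disappears once a fixed relative error is allowed.

The argument works for all coverage instances. Let $d=\max_i\Delta_i(\emptyset)$, so that $d=1$ for matroids. The ratio $H_d$ is the guarantee of the greedy algorithm [Wolsey, 1982], and Yu *et al.* [2012] obtained it on set cover for a related evolutionary algorithm.

**Theorem 3.** *Let $0<\epsilon\le1$. For minimum cost coverage, the Pareto optimization method finds a $(1+\epsilon)H_d$-approximate solution in expected time $O(Nn(\Lambda+\min\{N,\epsilon^{-1}\log Q\}))$. In particular, on a matroid of rank $r$ it finds a $(1+\epsilon)$-approximate solution in expected time $O(rn(\Lambda+\min\{r,\epsilon^{-1}\log r\}))$.*

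*Proof.* Put $\kappa=\epsilon/2$. List the numbers $w_i/j$ with $i\le m$ and $1\le j\le d$, with multiplicity, as $\rho_1\ge\rho_2\ge\cdots$, and continue the list with zeros. Define
$$v(j)=\rho_{\lfloor j/(1+\kappa)\rfloor+1},\qquad V(u)=\sum\nolimits_{j=1}^uv(j).$$
Then $v$ is non-increasing, $V(1)=w_1$, and
$$V(Q)\le\int_0^\infty\rho_{\lfloor t/(1+\kappa)\rfloor+1}\,dt=(1+\kappa)H_d\cdot OPT.$$

Given $x$, call $i\le m$ *expensive* if $w_i>\Delta_iv(u)$. Submodularity gives $\Delta_i\le d$, so an expensive $i$ contributes at least $\Delta_i$ list entries larger than $v(u)$. There are at most $u/(1+\kappa)$ such entries. By Eq. (2), the $\Delta_i$ of the other indices sum to at least $\kappa u/(1+\kappa)$. Each of these indices has $g_i\ge\Delta_iv(u)-w_i\ge0$. Giving them multiplier $1$, and the expensive ones multiplier $0$, shows that $V$ is a $\frac{\kappa}{1+\kappa}$-reserve on $(0,Q]$.

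Apply Lemma 2, and then Lemma 3 with $A=0$ and $s=\kappa\cdot OPT$. We get $B\le(1+\epsilon)H_d\cdot OPT$. If $1/\epsilon<Q$, the second term in Lemma 3 is $O(\epsilon^{-1}\log Q)$. Otherwise $N\le1/\epsilon$ and the first term suffices; for $Q=1$ it is absorbed by $\Lambda$. □

Taking $\epsilon<1/OPT$ recovers the exact bound of Qian *et al.* [2015], with $\Lambda$ in place of $\log n+\log w_{\max}$. The next theorem shows that their bound $O(r^2n)$ for the second phase of exact optimization is tight. It concerns runs that start from the empty set; we do not prove it for a random start.

**Theorem 4.** *For all sufficiently large $r$ and every multiple $n\ge r^5$ of $r$, there is a matroid of rank $r$ on $n$ elements with $w_{\max}=2r^2+1$ on which the Pareto optimization method, started from $P=\{\emptyset\}$, needs expected time $\Omega(r^2n)$ to find an optimal solution.*

*Proof.* Split $U$ into blocks $E_1,\dots,E_r$ of equal size. The rank of a set is the number of blocks that it meets. Block $E_i$ has one *cheap* element of weight $2ri$, and its other elements have weight $2ri+1$. The unique optimum consists of all cheap elements.

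A *$k$-prefix* consists of exactly one element from each of $E_1,\dots,E_k$. Its weight is at most $rk(k+1)+k$. Any set of rank at least $k$ that is not a $k$-prefix has weight at least $rk(k+1)+2r$. Thus only $k$-prefixes weakly dominate a $k$-prefix, and a $k$-prefix dominates every non-prefix of rank $k$.

For $k<r$, a $k$-prefix in $P$ is extended to a $(k+1)$-prefix with probability at least $pn/r$. After $O(r^3)$ expected iterations, $P$ therefore consists of one $k$-prefix for each $0\le k\le r$, and it keeps this form. The expected number of flips of cheap bits up to that moment is $O(r^4/n)=o(1)$. So with probability $1-o(1)$, no cheap element has appeared yet.

Consider the next $\lfloor r^2n/8\rfloor$ iterations. A *swap* is a mutation that, in some block, deletes the parent's element and inserts the cheap element. An iteration is a swap with probability at most $r/n^2$. Hence no swap occurs in this period, with probability $1-o(1)$.

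Let $\lambda$ be the largest number such that some member so far has contained the cheap elements of all of $E_1,\dots,E_\lambda$. Suppose that a mutation other than a swap raises $\lambda$ by at least $j\ge1$. Its parent must be a $k$-prefix with $k\le\lambda$, since otherwise the parent would already contain the first $\lambda+1$ cheap elements. The mutation must then flip the cheap bits of $E_{k+1},\dots,E_{\lambda+j}$. The expected increase of $\lambda$ per iteration through such mutations is thus at most
$$\frac1{r+1}\sum_{j\ge1}\sum_{k\le\lambda}n^{-(\lambda-k+j)}\le\frac4{(r+1)n}.$$
Over the whole period this sums to at most $r/2$. The optimum requires $\lambda=r$, so by Markov's inequality it is still missing with probability at least $1/2-o(1)$. □

## 5 Pareto Optimization vs. Greedy Algorithm

On weighted set cover with $Q$ ground elements, the worst-case ratio of the greedy algorithm is $H_Q$ [Chvátal, 1979]. For unit costs, Slavík [1997] showed that it is $\ln Q-\ln\ln Q+\Theta(1)$. His analysis balances two savings: large steps do better than the linear estimate predicts, and small steps make the end of the process cheap. Both savings can be expressed as reserves, for arbitrary weights. They therefore cost no additional running time.

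**Theorem 5.** *For minimum cost coverage, within the expected time of Theorem 1, the Pareto optimization method reaches*

*(a) the ratio $1+\epsilon+\ln(Qw_{\max}/OPT)$, for any fixed $\epsilon>0$;*

*(b) the ratio $\ln Q-\ln\ln Q+2$, provided that $Q$ exceeds an absolute constant.*

For integer-valued submodular functions and minimum weight $1$, Zhang *et al.* [2022] obtain the ratio $w_{\max}+\ln(Q/OPT)$ in time $O(Q^2n)$ from the empty set. Since $1+\ln w_{\max}\le w_{\max}$, the ratio in (a) is at least as good up to the additive $\epsilon$.

*Proof.* By Lemma 2, we may start with $\emptyset\in P$. Lemma 3 does not use the integrality of the weights, so we rescale them to make $OPT=1$.

(a) Let $W(j)=w_1+\dots+w_{\min\{j,m\}}$ and $V_1(u)=\sum_{j=1}^uW(j)/j$. The terms $W(j)/j$ are non-increasing, and $V_1(1)=w_1$. Given $x$, choose an inclusion-minimal $J\subseteq\{1,\dots,m\}$ with $\sum_{i\in J}\Delta_i\ge u$. The $\Delta_i$ are integers, so $|J|\le u$. Hence
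$$\sum_{i\in J}g_i\ge\frac{W(u)}u\sum_{i\in J}\Delta_i-W(u)\ge0.$$
Taking the indicator of $J$ as multipliers shows that $V_1$ is a $1$-reserve on $(0,b]$ for every $b\ge1$.

An optimal solution is inclusion-minimal. By submodularity, each of its elements lowers $u$ when they are inserted one by one. Thus $m\le Q$ and $Qw_1\ge1$, and
$$V_1(Q)\le\int_0^Q\min\{w_1,1/t\}\,dt=1+\ln(Qw_1).$$
Lemma 3 with $A=0$ and $s=\epsilon$ proves (a).

(b) Put
$$z=\lceil\tfrac12\ln Q\rceil,\qquad L=\ln(Q/z),\qquad \beta=1-\tfrac14\sum\nolimits_{i\le m}w_i^2\ \ge\ \tfrac34.$$
We claim that $V_2(u)=w_1+\beta\ln(u/z)$ is a $\frac14$-reserve on $(z,Q]$.

Let $t_i=w_i/\beta\le4/3$ and $\mu_i=e^{-t_i}>1/4$. The first inequality of Eq. (3) follows from Eq. (2). For the second, $\ln y\ge1-1/y$ gives
$$\mu_ig_i=\beta\mu_i\ln\frac{\mu_i}{1-\Delta_i/u}\ge\beta\Big(\frac{\Delta_i}u-(1-\mu_i)\Big).$$
For $0\le t\le3/2$ we have $1-e^{-t}\le t-t^2/2+t^3/6\le t-t^2/4$. Therefore
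$$\sum_{i\le m}(1-\mu_i)\le\frac1\beta-\frac{1-\beta}{\beta^2}=\frac{2\beta-1}{\beta^2}\le1.$$
Together with Eq. (2), this yields $\sum_i\mu_ig_i\ge0$ and proves the claim.

Apply Lemma 3 first with $V_2$ on $(z,Q]$ and then with $V_1$ on $(0,z]$, both times with $s=1/10$. This takes expected time $O(Nn\min\{N,\log Q\})$. It produces a feasible solution of weight at most
$$V_2(Q)+V_1(z)+\frac15=L+\frac15+\sum_{i\le m}\Big(\ell_iw_i-\frac L4w_i^2\Big),$$
where $\ell_1=1+H_z$, $\ell_i=H_z-H_{i-1}$ for $2\le i\le z$, and $\ell_i=0$ for $i>z$.

The $i$-th summand is at most $\ell_i^2/L$. For $2\le i\le z$ we have $\ell_i\le\ln(z/(i-1))$, so
$$\sum_{i\ge2}\ell_i^2\le\int_0^z\ln^2(z/t)\,dt=2z.$$
The weight is thus at most
$$L+\frac15+\frac{(1+H_z)^2+2z}L=\ln Q-\ln\ln Q+\ln2+\frac65+o(1).$$
The $o(1)$ term depends only on $Q$, and $\ln2+\frac65<2$. □

## 6 Conclusion

On minimum cost coverage, Pareto optimization does not have to reproduce the greedy algorithm step by step. Measuring slack per unit of violation reduces the term $N^2n$ in the bound of Qian *et al.* [2015] to $Nn\min\{N,\log Q\}$, at the same ratio. For polynomial $w_{\max}$ and $Q$ and for $N\ge n^{\Omega(1)}$, this determines the worst-case expected running time as $\Theta(Nn\log n)$.

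Three questions remain open: the true dependence on superpolynomial $w_{\max}$ and $Q$, the tight bound for $N=n^{o(1)}$, and whether Theorem 4 also holds for a random initial solution.

## References

[Bossek and Sudholt, 2024] J. Bossek and D. Sudholt. Runtime analysis of quality diversity algorithms. *Algorithmica*, 86, 2024.

[Chvátal, 1979] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[Crawford, 2019] V. G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. In *Proceedings of IJCAI*, 2019. arXiv:1908.01029.

[Crawford, 2021] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *Proceedings of IJCAI*, 2021. arXiv:1908.01230.

[Doerr *et al.*, 2012] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

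[Doerr *et al.*, 2025] B. Doerr, M. S. Krejca, and A. Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. arXiv:2505.01266, 2025.

[Friedrich *et al.*, 2010] T. Friedrich, J. He, N. Hebbinghaus, F. Neumann, and C. Witt. Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 18(4):617–633, 2010.

[Mirzasoleiman *et al.*, 2015] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *Proceedings of AAAI*, 2015.

[Neumann and Wegener, 2006] F. Neumann and I. Wegener. Minimum spanning trees made easier via multi-objective optimization. *Natural Computing*, 5(3):305–319, 2006.

[Neumann and Witt, 2023] F. Neumann and C. Witt. Fast Pareto optimization using sliding window selection. arXiv:2305.07178, 2023.

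[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. On constrained Boolean Pareto optimization. In *Proceedings of IJCAI*, pages 389–395, 2015.

[Reichel and Skutella, 2009] J. Reichel and M. Skutella. On the size of weights in randomized search heuristics. In *Proceedings of FOGA*, 2009.

[Slavík, 1997] P. Slavík. A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25(2):237–254, 1997.

[Wolsey, 1982] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.

[Yu *et al.*, 2012] Y. Yu, X. Yao, and Z.-H. Zhou. On the approximation ability of evolutionary optimization with application to minimum set cover. *Artificial Intelligence*, 180:20–33, 2012.

[Zhang *et al.*, 2022] Y. Zhang, C. Zhu, S. Tang, Y. Ran, D.-Z. Du, and Z. Zhang. Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672, 2022.
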